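# A Kolmogorov–Szegő formula for infill prediction of volatility modulated moving averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic volatility is added to spatial moving averages partly in the hope of predicting better than kriging does. We study this gain for noise-free data under infill asymptotics. The kernel is known and isotropic, with a positive and regularly decaying Fourier transform. The volatility $\sigma$ is stationary, ergodic along lines, and satisfies two moment conditions. For subexponential spectra, such as the Matérn, no predictor improves on kriging to first order on any dense design. For exponential spectra and non-constant volatility, kriging is inefficient on every dense design, and we find the exact optimal prediction variance on the line and on lattices. For the Gaussian kernel, with data on a lattice or on a product grid in a fixed bounded region, the efficiency of kriging among all predictors tends to $\exp(\mathbb E\log\sigma^2)/\mathbb E\sigma^2$ in every dimension.

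***Keywords:*** infill asymptotics, kriging, moving averages, nonlinear prediction, stochastic volatility

## 1 Introduction

Kriging uses only the covariance function of a random field, and it is optimal when the field is Gaussian. One reason to fit a heteroskedastic model is to do better. Huang et al. (2011) pursued this by multiplying a Gaussian field by a volatility factor. Nguyen & Veraart (2017) instead studied the volatility modulated moving average (VMMA)

$$Y(x)=\int_{\mathbb R^d}g(x-\xi)\sigma(\xi)W(d\xi),\tag{1}$$

where $W$ is Gaussian white noise and $\sigma$ is a stationary field independent of $W$. They name prediction as a benefit of modelling volatility, and support this with empirical prediction intervals from a model with a Gaussian kernel. However, the correlation function of $Y$ does not involve $\sigma$, so the best linear predictor is the same as under constant volatility. Any gain in point prediction must come from a nonlinear use of the data.

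Existing theory gives reasons to expect little gain. Stein (1988, 1999) showed that kriging remains efficient under many misspecifications as the sites become dense. Kirchner & Bolin (2022) characterised when this holds uniformly over linear functionals, and Bolin & Kirchner (2023) treated non-stationary Matérn-type fields. For a class of functionals of Gaussian fields, Bevilacqua & Araya (2026) proved that kriging asymptotically matches the conditional mean, and gave counterexamples outside their conditions. To our knowledge, the best predictor of a VMMA has not been analysed.

In this paper, we show that the answer depends on the exponential decay rate $\tau\in[0,\infty]$ of the Fourier transform of $g$. Under the assumptions of Section 2, and for noise-free data, there are three regimes.

- If $\tau=0$, as for Matérn kernels, kriging is efficient on every dense design. The volatility affects only the prediction variance, through its value at the prediction site.
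- If $0<\tau<\infty$ and $\sigma$ is not constant, kriging is inefficient on every dense design. On the line and on lattices, the optimal variance is given by explicit local geometric means of $\sigma^2$.
- If $\tau=\infty$, the efficiency of kriging on lattices tends to the ratio of the geometric mean of $\sigma^2$ to its arithmetic mean. For the Gaussian kernel, this also holds on product grids in a fixed bounded region.

Wherever we obtain a formula, the conditional mean is asymptotically as good as a predictor that knows the realisation of $\sigma$.

The geometric mean has an informal explanation. A very smooth field observed on a grid reveals the frequencies of $\sigma\dot W$ below a sharp cut-off, and the kriging error consists of frequencies at the cut-off. Given $\sigma$, the Fourier transform of $\sigma\dot W$ is stationary in frequency, with spectral density $\sigma^2$. This is the Kolmogorov–Szegő prediction problem with space and frequency exchanged. We borrow the outer-function method of that theory, in the half-space form of Helson & Lowdenslager (1958). For known $\sigma$ on the line, the Gaussian-kernel formula is also related to Szegő asymptotics for exponential weights (Levin & Lubinsky 2001). Our main tasks are to establish this structure for point observations and to attain the bound when $\sigma$ is hidden.

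**Outline.** Section 2 sets up the problem, and Section 3 states the results and evaluates them for the main example of Nguyen & Veraart (2017). Section 4 collects facts about the kriging residual. Sections 5 and 6 treat finite and infinite $\tau$ respectively. We conclude in Section 7. Three longer proofs are in the Appendix.

## 2 The prediction problem

We write $w=\sigma^2$ and $\bar w=\mathbb Ew(0)$, and let $\mathcal F^\sigma$ be the $\sigma$-algebra generated by $\sigma$. All $\sigma$-algebras are completed.

The norm and inner product of complex $L^2(\mathbb R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We put $e_k(\xi)=e^{ik\cdot\xi}$, $\hat f(\omega)=\int fe_{-\omega}$ and $f_y=f(\cdot-y)$. The spectrum of $f$ is the support of $\hat f$, and $\rho(D)$ is the Fourier multiplier with symbol $\rho$. The coordinate unit vectors are $\nu_1,\dots,\nu_d$, and $\mathcal N=\{\pm\nu_1,\dots,\pm\nu_d\}$. The notation $O(R^{-\infty})$ means $O(R^{-p})$ for every $p$.

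**Assumption 1.** The field $w$ is measurable, strictly stationary and independent of $W$. It is ergodic under the translations along each line, and $\mathbb Ew(0)^2+\mathbb E[1/w(0)]<\infty$.

Mixing implies the ergodicity requirement. No smoothness or boundedness of $\sigma$ is needed.

**Assumption 2.** The kernel $g\in L^2$ has $\hat g(\omega)=e^{-Q(|\omega|)}$, where $Q\in C^1[0,\infty)$ is non-decreasing and $Q'(r)\to\tau\in[0,\infty]$ as $r\to\infty$. If $\tau=\infty$, then $r^\gamma\le Q'(r)\le r^{1/\gamma}$ for some $\gamma\in(0,1)$ and all large $r$.

**Example 1.** Matérn kernels have $\hat g(\omega)=(c^2+|\omega|^2)^{-p}$ with $c>0$ and $p>d/4$, so $\tau=0$. The Cauchy kernel $(\tau^2+|x|^2)^{-(d+1)/2}$ has decay rate $\tau$. Gaussian kernels have $\tau=\infty$.

By stationarity, we may take the prediction site to be the origin. We observe $Y$ on a set $S_n$.

**Definition 1 (Designs).** The sequence $(S_n)$ is:

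1. a *dense design* if the $S_n$ are finite subsets of $S\setminus\{0\}$, where $S\ni0$ has non-empty interior and $\operatorname{dist}(x,S_n)\to0$ for every $x\in S$;
2. a *lattice design* if $S_n=\Delta_n(\mathbb Z^d+t)$, where $\Delta_n\to0$ and $t\notin\mathbb Z^d$ is fixed (in this case we put $S=\mathbb R^d$);
3. a *product design* if $S_n=A_{n,1}\times\dots\times A_{n,d}$ does not contain $0$, and each $A_{n,l}$ consists of $n$ distinct points of a fixed bounded interval.

**Definition 2 (Efficiency of kriging).** Let $\mathcal F_n$ be generated by $\{Y(x):x\in S_n\}$. Let $P_n$ be the orthogonal projection onto the closed span $V_n$ of $\{g_x:x\in S_n\}$, and put $v_n=\|g-P_ng\|^2>0$. The best linear predictor of $Y(0)$ has mean squared error $\bar wv_n$, and its efficiency is

$$\operatorname{eff}_n=\frac{\mathbb E\operatorname{Var}(Y(0)\mid\mathcal F_n)}{\bar wv_n}.$$

## 3 Main results

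**Theorem 1.** *Under Assumptions 1 and 2, define $G$ in the following cases.*

*(a) If $\tau=0$ and the design is dense or a lattice, let $G=\sigma^2(0)$.*

*(b) If $0<\tau<\infty$ and the design is a lattice, or is dense with $d=1$, let*

$$G=\sum_{l=1}^d\alpha_l\exp\left(\int_{\mathbb R}\log\sigma^2(s\nu_l)\,p_\tau(s)\,ds\right),\qquad p_\tau(s)=\frac1{2\tau\cosh(\pi s/2\tau)}.$$

*Here $\alpha_1=1$ if $d=1$, and $\alpha_l=\sin^2(\pi t_l)/\sum_j\sin^2(\pi t_j)$ for a lattice.*

*(c) If $\tau=\infty$ and the design is a lattice, or if $g$ is Gaussian and the design is a product design, let $G=\exp(\mathbb E\log\sigma^2(0))$.*

*In each case,*

$$\frac{\operatorname{Var}(Y(0)\mid\mathcal F_n)}{v_n}\to G\qquad\text{and}\qquad\frac{\operatorname{Var}(Y(0)\mid\mathcal F_n\vee\mathcal F^\sigma)}{v_n}\to G\qquad\text{in }\mathcal L_1.$$

*In particular, $\operatorname{eff}_n\to\mathbb EG/\bar w$.*

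**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\tau<\infty$, and that $\sigma$ is not constant. Take any dense or lattice design in any dimension. If $\tau=0$, then $\operatorname{eff}_n\to1$. If $\tau>0$, then $\limsup\operatorname{eff}_n<1$.*

**Corollary 1.** *In each case of Theorem 1, consider the interval*

$$\mathbb E[Y(0)\mid\mathcal F_n]\pm z\operatorname{Var}(Y(0)\mid\mathcal F_n)^{1/2}.$$

*Its coverage, conditional on the data and on $\sigma$, tends in probability to $\mathbb P(|N(0,1)|\le z)$. Its length divided by the kriging length $2z(\bar wv_n)^{1/2}$ tends in probability to $(G/\bar w)^{1/2}$.*

*Remark 1.* Under Assumption 2, $\tau=0$ is exactly the condition of slow high-frequency change that Stein (2011) proposed for the screening effect. Cases (a) and (c) give opposite roles to the volatility. In (a), it changes the interval width from site to site but does not improve the point prediction. In (c), it improves the point prediction, while the limiting relative width does not depend on its realisation.

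*Remark 2.* For fixed $n$, the variances for finite subgrids converge to those for the whole lattice, by martingale convergence. The lattice results therefore also hold for finite grids whose extent grows sufficiently fast.

**Example 2.** The two-tiered model of Nguyen & Veraart (2017) has $d=2$, a Gaussian $g$, and

$$\sigma^2(\xi)=\int\frac\eta\pi e^{-\eta|\xi-y|^2}L(dy).$$

Let $L$ be an inverse Gaussian basis whose seed has mean $a$ and variance $b$, and put $c=2\pi a^2/(b\eta)$. Integrating the Laplace exponent of the seed in polar coordinates gives

$$\mathbb Ee^{-sw(0)/a}=(1+u)^ce^{-2cu},\qquad s=cu(1+u),\quad u\ge0.$$

This is integrable in $s$, so $\mathbb E[1/w(0)]<\infty$. The field $w$ is mixing and square-integrable, so Assumption 1 holds. By Frullani's integral, on lattice and product designs,

$$\operatorname{eff}_n\to\exp\left(-\int_0^\infty\left[(1+u)^ce^{-2cu}-e^{-cu(1+u)}\right]\frac{1+2u}{u(1+u)}\,du\right).$$

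The limit tends to zero as $c\to0$. For their simulation parameters $a=1$, $b=2$ and $\eta=4$, quadrature gives about $0.69$. The optimal predictor thus removes about $30\%$ of the mean squared error of kriging.

## 4 The kriging residual

For $f\in L^2$, put $X(f)=\int f\sigma\,dW$, so that $Y(x)=X(g_x)$. Given $\mathcal F^\sigma$, these variables are jointly Gaussian, and

$$\mathbb E|X(f)|^2=\bar w\|f\|^2,\qquad\mathbb E|X(f)|^4\le3\,\mathbb E[w(0)^2]\,\|f\|^4.\tag{2}$$

If $f\in V_n$, then $X(f)$ is $\mathcal F_n$-measurable. Define

$$\psi_n=\frac{g-P_ng}{\sqrt{v_n}},\qquad U_n=X(\psi_n),\qquad s_n=\operatorname{Var}(U_n\mid\mathcal F_n),\qquad r_n=\operatorname{Var}(U_n\mid\mathcal F_n\vee\mathcal F^\sigma).$$

The function $\psi_n$ is real, and the density $\psi_n^2$ is analogous to the concentration measure of Pakkanen (2014). Theorem 1 states that $s_n$ and $r_n$ tend to $G$.

By conditional Gaussianity, $r_n$ is the infimum of $\int w|\psi_n-u|^2$ over finite linear combinations $u$ of the $g_x$ with $x\in S_n$. Completing the square gives

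$$r_n\ge2\operatorname{Re}\langle q,\psi_n\rangle-\int|q|^2/w\qquad\text{for all }q\perp V_n.\tag{3}$$

This holds pathwise, so $q$ may depend on $\sigma$.

**Lemma 1.** *Let $G\ge0$ be integrable. Suppose that*

*(L) $(G-r_n)_+\to0$ in probability;*

*(U) $\limsup\mathbb Es_n\le\mathbb EG$;*

*(M) $\mathbb E[G\mid\mathcal F_n]\to G$ in $\mathcal L_1$.*

*Then $r_n\to G$ and $s_n\to G$ in $\mathcal L_1$.*

*Proof.* We have $s_n\ge\mathbb E[r_n\mid\mathcal F_n]$. Hence (L) and (U) give

$$\mathbb E|r_n-G|=\mathbb Er_n-\mathbb EG+2\mathbb E(G-r_n)_+\to0.$$

It follows that $\mathbb E|s_n-\mathbb E[r_n\mid\mathcal F_n]|=\mathbb Es_n-\mathbb Er_n\to0$. Now apply (M). ∎

Each $G$ in Theorem 1 is integrable by Jensen's inequality. To prove (U), it suffices to exhibit good predictors of $U_n$. These may be complex, since taking real parts reduces the error.

*Proof of Corollary 1.* Given $\mathcal F_n\vee\mathcal F^\sigma$, the variable $U_n$ is normal with variance $r_n$. Its conditional mean differs from $\mathbb E[U_n\mid\mathcal F_n]$ by a term with second moment $\mathbb Es_n-\mathbb Er_n\to0$. Both claims follow because $r_n$ and $s_n$ tend to $G>0$. ∎

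A measurable, stationary, square-integrable field $H$ is mean-square continuous. It therefore has a spectral measure $F_H$ such that, for finite complex measures $\mu$,

$$\mathbb E\left|\int H\,d\mu\right|^2=\int\left|\int e_k\,d\mu\right|^2F_H(dk).\tag{4}$$

**Lemma 2.** *Let $H$ be a measurable, stationary, integrable field, and let $(b_n)$ be bounded in $L^1(\mathbb R^d)$. If $\int e_kb_n\to\int e_k\,d\mu$ for all $k$, then $\int Hb_n\to\int H\,d\mu$ in $\mathcal L_1$. If $H$ is square-integrable, convergence for $F_H$-almost all $k$ suffices.*

*Proof.* In the square-integrable case, use (4) and dominated convergence. In general, truncate $H$. By stationarity, the truncation error is small uniformly in $n$. ∎

The next lemma locates the spectrum of the residual on a lattice. Its proof is in the Appendix.

**Lemma 3.** *Take a lattice design and $\tau>0$, and put $R=\pi/\Delta_n$.*

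*(i) $P_n$ commutes with bounded $2R\mathbb Z^d$-periodic Fourier multipliers.*

*(ii) There are functions $\psi_{n,\nu}$, $\nu\in\mathcal N$, such that $\psi_{n,-\nu}=\overline{\psi_{n,\nu}}$,*

$$\Big\|\psi_n-\sum_\nu\psi_{n,\nu}\Big\|\to0\qquad\text{and}\qquad\|\psi_{n,\nu_l}\|^2\to\alpha_l/2.$$

*Uniformly on the spectrum of $\psi_{n,\nu}$, we have $|\omega-R\nu|=o(R)$. If $\tau=\infty$, we also have $|\omega\cdot\nu-R|=o(1)$ there.*

*(iii) Let $\tau=\infty$ and fix $\delta>0$. Then $\||\xi|\psi_n\|\le R^C$ for some $C$ and all large $n$. Moreover:*

- *$\|f-P_nf\|=O(R^{-\infty})\|f\|$ if the spectrum of $f$ lies in $\{|\omega|_\infty\le R-\delta\}$;*
- *$\|P_nf\|=O(R^{-\infty})\|f\|$ if it lies in $\{\omega\cdot\nu\ge R+\delta,\ |\omega-R\nu|\le R/2\}$ for some $\nu\in\mathcal N$.*

## 5 Kernels with a finite decay rate

In this section, $\tau<\infty$ and the design is dense or a lattice.

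### 5.1 Modulating the kriging weights

Put $\rho_k(\omega)=\hat g(\omega+k)/\hat g(\omega)$ and $T_k=e_k\rho_k(D)$. Assumption 2 gives

$$|\log\rho_k|\le|k|\sup Q',\qquad\rho_k(\omega)-e^{-\tau k\cdot\omega/|\omega|}\to0\quad\text{as }|\omega|\to\infty.\tag{5}$$

Thus $T_k$ is bounded. Taking Fourier transforms shows that $T_kg_x=e^{ik\cdot x}g_x$ and $T_{-k}^*=e_k\rho_k(D)^{-1}$. Since $T_k$ fixes $g$ and preserves $V_n$,

$$(T_k-1)\psi_n\in V_n.\tag{6}$$

By duality, every $q\perp V_n$ satisfies

$$T_{-k}^*q\perp V_n,\qquad\langle T_{-k}^*q,\psi_n\rangle=\langle q,\psi_n\rangle.\tag{7}$$

**Lemma 4.** *The densities $\psi_n^2$ are tight, and $\hat\psi_n\to0$ in $L^2$ on bounded sets.*

The second property is central to the theory of Stein (1999, 2011).

*Proof.* By (6), $\langle T_k\psi_n,\psi_n\rangle=1$. So (5) gives $|\int e_k\psi_n^2-1|\le e^{|k|\sup Q'}-1$, which proves tightness.

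Each $\psi_n$ lies in the closed span of $\{g_x:x\in S\}$. For $x\in S$, we have $|\langle\psi_n,g_x\rangle|\le\operatorname{dist}(g_x,V_n)\to0$. Hence $\psi_n\to0$ weakly. Restricting to a ball in space and then to a ball in frequency is a compact operator. Together with tightness, this gives the second claim. ∎

**Lemma 5.** *Let $\mathcal F_\infty$ be generated by $\{Y(x):x\in S\}$. If $1\le p<\infty$ and $Z\in\mathcal L_p(\mathcal F_\infty)$, then $\mathbb E[Z\mid\mathcal F_n]\to Z$ in $\mathcal L_p$. If $\tau>0$, then $\mathcal F^\sigma\subset\mathcal F_\infty$.*

*Proof.* By mean-square continuity, the first claim holds for bounded Lipschitz functions of finitely many $Y(x)$ with $x\in S$. Such functions are dense.

If $\tau>0$, then $x\mapsto\langle f,g_x\rangle$ is real analytic. It can therefore vanish on $S$ only if $f=0$. So the $g_x$ with $x\in S$ span $L^2$, and every $X(f)$ is $\mathcal F_\infty$-measurable. As a partition $(A_i)$ of a cube $A$ is refined, $\sum_iX(1_{A_i})^2\to\int_Aw$ in $\mathcal L_2$. These integrals determine $w$. ∎

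### 5.2 The efficiency threshold

*Proof of Theorem 1(a).* Lemma 4 and (5) give $\|T_k\psi_n-e_k\psi_n\|\to0$. Therefore $\int e_k\psi_n^2\to1$, and $\psi_n^2$ converges weakly to the unit mass at $0$. Take $q=w(0)\psi_n$ in (3) and apply Lemma 2 to $1/w$. This gives (L). Kriging itself gives (U).

For (M), put $Z_n=U_n^2-\int w\psi_n^2$. This sequence is bounded in $\mathcal L_2$, and for fixed $m$,

$$0\le\mathbb EZ_mZ_n=2\mathbb E\left(\int w\psi_m\psi_n\right)^2\le C\left(\int|\psi_m\psi_n|\right)^2\to0.$$

Also $\int w\psi_n^2\to w(0)$ in $\mathcal L_1$. Along a sufficiently sparse subsequence, the Cesàro means of $U_n^2$ therefore converge to $w(0)$. So $w(0)$ is $\mathcal F_\infty$-measurable, and Lemma 5 applies. ∎

*Proof of Theorem 2.* Only $\tau>0$ remains. Suppose that $\operatorname{eff}_n\to1$ along a subsequence, so that $\mathbb E[U_n\mid\mathcal F_n]\to0$ in $\mathcal L_2$ along it. Fix $k\in\operatorname{supp}F_w$, and put $u_n=(T_k-1)\psi_n\in V_n$. For bounded $\mathcal F^\sigma$-measurable $Z$, Lemma 5 and (2) give

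$$\mathbb E\left[Z\int wu_n\psi_n\right]=\mathbb E\big[\mathbb E[Z\mid\mathcal F_n]X(u_n)U_n\big]+o(1)\to0.$$

The functions $u_n\psi_n$ are bounded in $L^1$ and tight. By Lemma 2, every weak limit point $\mu$ satisfies $\int w\,d\mu=0$ almost surely. By (4) and the symmetry of $F_w$, we obtain $\int e_{-k}\,d\mu=0$. Hence

$$\langle\rho_k(D)\psi_n,\psi_n\rangle-\int e_{-k}\psi_n^2\to0.$$

The second term has modulus at most one. Since $|\hat\psi_n|^2$ is even, Lemma 4 and (5) show that the first is

$$(2\pi)^{-d}\int\cosh(\tau k\cdot\omega/|\omega|)\,|\hat\psi_n|^2+o(1).$$

Therefore $\int(k\cdot\omega/|\omega|)^2|\hat\psi_n|^2\to0$.

The support of $F_w$ spans $\mathbb R^d$. Otherwise $w$ would be invariant along some line, and so constant by ergodicity. Summing the last limit over a basis contained in $\operatorname{supp}F_w$ contradicts $\|\psi_n\|=1$. ∎

### 5.3 The local geometric mean

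*Proof of Theorem 1(b).* Property (M) follows from Lemma 5.

*Step 1: splitting the residual.* For a lattice, use the functions $\psi_{n,\nu}$ of Lemma 3, and let $B_l$ be the set of points within $R/2$ of $R\nu_l+2R\mathbb Z^d$. For a dense design on the line, let $\psi_{n,\pm1}$ be the positive and negative frequency parts of $\psi_n$, and let $B_1=\mathbb R$.

Put $\psi_n^l=1_{B_l}(D)\psi_n$. Then $\psi_n^l\perp V_n$ and $\psi_n^l=\psi_{n,\nu_l}+\psi_{n,-\nu_l}+o(1)$ in $L^2$. Since $T_k$ shifts spectra by the fixed vector $k$,

$$(T_k-1)\psi_n^l=1_{B_l}(D)(T_k-1)\psi_n+o(1)\in V_n+o(1).\tag{8}$$

Lemmas 3 and 4, together with (5), give

$$T_k\psi_{n,\nu}=e^{-\tau k\cdot\nu}e_k\psi_{n,\nu}+o(1),\qquad T_{-k}^*\psi_{n,\nu}=e^{\tau k\cdot\nu}e_k\psi_{n,\nu}+o(1).\tag{9}$$

They also give $\langle e_k\psi_{n,\nu},\psi_{n,\nu'}\rangle\to0$ for $\nu\ne\nu'$. Applying (7) to $q=\psi_n^l$, we find

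$$\int e_k|\psi_{n,\pm\nu_l}|^2\to\frac{\alpha_l}{2\cosh(\tau k_l)}=\frac{\alpha_l}2\int e^{ik_ls}p_\tau(s)\,ds.\tag{10}$$

For a trigonometric polynomial $m(z)=\sum_jc_je^{ik_jz}$, define

$$m^l=\sum_jc_jT_{k_j\nu_l},\qquad\tilde m^l=\sum_jc_jT_{-k_j\nu_l}^*,\qquad I_l(m,H)=\frac12\sum_\pm\int|m(s\pm i\tau)|^2H(s\nu_l)p_\tau(s)\,ds.$$

Let $H$ be $w$ or $1/w$, and let $m_1,\dots,m_d$ be trigonometric polynomials. By (9), (10) and Lemma 2,

$$\int H\Big|\sum_lm_l^l\psi_n^l\Big|^2\to\sum_l\alpha_lI_l(m_l,H)\quad\text{in }\mathcal L_1.\tag{11}$$

The same holds with $\tilde m_l^l$ in place of $m_l^l$.

*Step 2: outer functions.* We claim that there is a countable family $\mathcal M$ of trigonometric polynomials with $m(0)=1$ such that, almost surely,

$$\inf_{m\in\mathcal M}I_l(m,H)\le\exp\int\log H(s\nu_l)p_\tau(s)\,ds.\tag{12}$$

Take a real trigonometric polynomial $f(s)=\sum f_je^{ik_js}$ with rational frequencies and coefficients in $\mathbb Q+i\mathbb Q$. Put $\tilde f(z)=\sum f_je^{ik_jz}/\cosh(\tau k_j)$. Then $\operatorname{Re}\tilde f(s\pm i\tau)=f(s)$ and $\tilde f(0)=\int fp_\tau$.

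Let $\mathcal M$ consist of the partial sums of the exponential series of $(\tilde f(0)-\tilde f)/2$, for all such $f$. These series converge uniformly on $|\operatorname{Im}z|\le\tau$. The infimum in (12) is therefore at most

$$e^{\int fp_\tau}\int e^{-f(s)}H(s\nu_l)p_\tau(s)\,ds.$$

Let $f$ converge boundedly and almost everywhere to a two-sided truncation of $\log H(s\nu_l)$. Then remove the truncation by dominated convergence. This proves (12).

*Step 3: the lower bound.* Take $q=\sum_l\lambda_l\tilde m_l^l\psi_n^l$, with $m_l\in\mathcal M$ and rational $\lambda_l$. By (3), (7) and (11),

$$r_n\ge\sum_l\alpha_l\left[2\lambda_l-\lambda_l^2I_l(m_l,1/w)\right]-o_P(1).$$

By (12), the supremum of the sum over these countably many choices is at least $G$. This proves (L).

*Step 4: the upper bound.* Fix a finite ordered set $\mathcal M'\subset\mathcal M$. Let $Z_{l,m}$ indicate that $m$ is the first minimiser of $I_l(\cdot,w)$ on $\mathcal M'$. Predict $U_n$ by

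$$-\sum_{l,m}\mathbb E[Z_{l,m}\mid\mathcal F_n]\,X\big(P_n(m^l-1)\psi_n^l\big).$$

By Lemma 5, (2) and (8), the error is $\sum_{l,m}Z_{l,m}X(m^l\psi_n^l)+o(1)$ in $\mathcal L_2$. By (11), its second moment tends to $\sum_l\alpha_l\mathbb E\min_{\mathcal M'}I_l(\cdot,w)$. Letting $\mathcal M'$ increase to $\mathcal M$ proves (U). ∎

## 6 Kernels with an infinite decay rate

### 6.1 A half-space condition

The residual now spreads over a growing region, so estimating finitely many functionals of $\sigma$ is no longer enough. We use the following structure instead. Let $\mathcal S_\nu$ be the set of functions whose Fourier transforms lie in $C_c^\infty(\{k:k\cdot\nu<0\})$.

**Condition 1.** For every $\epsilon\in(0,1)$, there are $\phi_{n,\nu}\in L^2$, $\nu\in\mathcal N$, with the following properties.

(i) We have $\limsup\|\psi_n-\sum_\nu\phi_{n,\nu}\|\le\epsilon$. Moreover, $\langle e_k\phi_{n,\nu},\phi_{n,\nu'}\rangle\to0$ if $\nu\ne\nu'$ or $k\cdot\nu\ne0$.

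(ii) For $\kappa\in\mathcal S_\nu$, the integral $\int\|\phi_{n,\nu}\kappa_y\|\,dy$ is finite, and

$$\int\|(1-P_n)(\phi_{n,\nu}\kappa_y)\|\,dy+\int\|P_n(\phi_{n,\nu}\bar\kappa_y)\|\,dy\to0.$$

(iii) For $\kappa,\beta\in\mathcal S_\nu$ and $\hat\chi\in C_c^\infty$,

$$\iint\|\phi_{n,\nu}\kappa_y\|\,|\beta(y-z)|\,\|(1-P_n)\chi_z\|\,dy\,dz\to0.$$

Part (ii) says that a piece of the residual becomes observable when its frequency is lowered, and orthogonal to the data when it is raised. Part (iii) says that low frequencies are observable wherever the residual lives.

**Lemma 6.** *Condition 1 holds in both settings of Theorem 1(c).*

The proof is in the Appendix.

### 6.2 Correctors and their estimation

**Lemma 7.** *Let $H$ be $w$ or $1/w$, and fix $\nu\in\mathcal N$ and $\delta>0$. There are $\beta,\kappa\in\mathcal S_\nu$, a polynomial $\Pi$, and a real function $\Phi$ with $\Phi'\in C_c^\infty(0,\infty)$ such that the corrector*

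$$N[f]=\Pi(\beta*\Phi(f))$$

*has the following properties. It is uniformly bounded and satisfies $N[f]=\kappa*N[f]$ for every measurable $f\ge0$, and*

$$\mathbb E\left|\,|1+N[H](0)|^2H(0)-e^{\mathbb E\log H(0)}\right|\le\delta.\tag{13}$$

*Proof.* Let $\Phi$ be a smooth two-sided truncation of the logarithm, and put $F=\Phi(H)$. By dominated convergence, we can make $He^{-(F-\mathbb EF)}$ arbitrarily close to $e^{\mathbb E\log H}$ in $\mathcal L_1$.

Let $\theta\in C_c^\infty(\mathbb R)$ be real, even and equal to one near zero. Define

$$\hat\beta(k)=1_{\{k\cdot\nu<0\}}\,\theta(|k|/A)\,(1-\theta(Ak\cdot\nu)).$$

The $L^1$ norm of $\beta+\bar\beta$ is bounded in $A$, and its Fourier transform tends to $1_{\{k\cdot\nu\ne0\}}$ as $A\to\infty$. By ergodicity along $\nu$, the spectral measure of $F-\mathbb EF$ does not charge $\{k\cdot\nu=0\}$. Hence $|e^{-\beta*F}|^2\to e^{-(F-\mathbb EF)}$, boundedly and in probability.

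Fix a large $A$, and let $\Pi$ be a long Taylor polynomial of $e^{-z}-1$. This gives (13). Since $\Pi(0)=0$, the spectrum of $N[f]$ lies in a fixed compact subset of $\{k\cdot\nu<0\}$. Choose $\hat\kappa=1$ near that set. ∎

We estimate $w$ by averaging local periodograms. For a real $\chi$ with $\hat\chi\in C_c^\infty$ and $\|\chi\|=1$, put $\chi^j=e_{j\nu_1}\chi$ and

$$\tilde w(z)=\frac1J\sum_{j=1}^J|X(\chi_z^j)|^2,\qquad\hat w_n(z)=\frac1J\sum_{j=1}^J|X(P_n\chi_z^j)|^2.$$

The field $\hat w_n$ is computed from the data. The next lemma, proved in the Appendix, allows the same noise to be used for estimation and prediction.

**Lemma 8.** *Given a corrector $N$ and $\delta>0$, there are $\chi$ and $J$ such that*

$$\mathbb E\left|\int\big(N[\tilde w]-N[w]\big)(y)\,X(\phi\kappa_y)\,dy\right|^2\le\delta^2\|\phi\|^2$$

*for all $\phi\in L^2$ with $\int\|\phi\kappa_y\|\,dy<\infty$. One choice serves for any finite set of correctors.*

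### 6.3 The global geometric mean

*Proof of Theorem 1(c).* Since $G$ is constant, (M) is trivial. We choose $\delta$ first, then the correctors, and then $\epsilon$ in Condition 1.

If each $N_\nu$ satisfies (13) for $H$, then

$$\limsup_n\mathbb E\left|\int H\Big|\psi_n+\sum_\nu\phi_{n,\nu}N_\nu[H]\Big|^2-e^{\mathbb E\log H}\right|\le4\delta+C_\delta\epsilon.\tag{14}$$

To see this, replace $\psi_n$ by $\sum_\nu\phi_{n,\nu}$, at a cost of $C_\delta\epsilon$. The cross terms vanish by Condition 1(i) and Lemma 2. For the diagonal terms, use (13) and $|\sum_\nu\|\phi_{n,\nu}\|^2-1|\le3\epsilon+o(1)$.

*The lower bound.* Let $N_\nu$ be the corrector for $1/w$ and direction $-\nu$. Its reproducing function has the form $\bar\kappa^\nu$ with $\kappa^\nu\in\mathcal S_\nu$. Put

$$q_0=\psi_n+\sum_\nu\phi_{n,\nu}N_\nu[1/w],\qquad q=(1-P_n)q_0.$$

We have

$$P_nq_0=\sum_\nu\int N_\nu[1/w](y)\,P_n(\phi_{n,\nu}\bar\kappa_y^\nu)\,dy.$$

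Minkowski's inequality and Condition 1(ii) give $\mathbb E\int|P_nq_0|^2/w\to0$. By (14), $\int|q|^2/w$ is therefore asymptotically within $4\delta+C_\delta\epsilon$ of $1/G$ in $\mathcal L_1$.

Next,

$$\langle q,\psi_n\rangle=1+\sum_\nu\int N_\nu[1/w]\,\phi_{n,\nu}\psi_n.$$

The spectral measure of $N_\nu[1/w]$ is carried by $\{k\cdot\nu>0\}$. Condition 1(i) and Lemma 2 thus bound the sum by $C_\delta\epsilon+o(1)$ in $\mathcal L_1$. Applying (3) to $Gq$ gives

$$\limsup\mathbb E(G-r_n)_+\le4G^2\delta+C_\delta\epsilon.$$

Letting $\epsilon\to0$ and then $\delta\to0$ proves (L).

*The upper bound.* Now let $N_\nu$ be the corrector for $w$ and direction $\nu$, with reproducing function $\kappa^\nu$. Choose $\chi$ and $J$ by Lemma 8, and predict $U_n$ by

$$\widehat U_n=-\sum_\nu\int N_\nu[\hat w_n](y)\,X\big(P_n(\phi_{n,\nu}\kappa_y^\nu)\big)\,dy.\tag{15}$$

This is $\mathcal F_n$-measurable. We simplify it in three steps.

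First, by Condition 1(ii), removing the displayed $P_n$ changes (15) by $o(1)$ in $\mathcal L_2$.

Second, the map $(x_j)\mapsto\Phi(J^{-1}\sum|x_j|^2)$ is Lipschitz, so

$$|N_\nu[\hat w_n]-N_\nu[\tilde w]|(y)\le C\sum_j\int|\beta(y-z)|\,|X((1-P_n)\chi_z^j)|\,dz.$$

By Hölder's inequality, (2) and Condition 1(iii), replacing $\hat w_n$ by $\tilde w$ also costs $o(1)$.

Third, by Lemma 8, replacing $\tilde w$ by $w$ costs at most $\delta\sum_\nu\|\phi_{n,\nu}\|\le4d\delta+o(1)$.

After these replacements, the prediction error is

$$\int\Big(\psi_n+\sum_\nu\phi_{n,\nu}N_\nu[w]\Big)\sigma\,dW.$$

By (14), its second moment is asymptotically at most $G+4\delta+C_\delta\epsilon$. This proves (U). ∎

## 7 Conclusion and further work

For the kernels and designs considered, stochastic volatility improves infill point prediction exactly when the Fourier transform of the kernel decays at least exponentially. For the Gaussian kernel, the efficiency of kriging depends only on the marginal law of $\sigma$. The correction (15), built from local periodograms, comes arbitrarily close to the optimum.

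We have not found the limiting efficiency on scattered designs in $d\ge2$ when $0<\tau<\infty$. For $\tau=\infty$, designs other than those of Theorem 1(c) remain open. Our results also assume a known kernel and exact observations, and they give no rate of convergence. Kriging with smooth kernels is ill-conditioned, so an important next question is how much of the gain survives a small measurement error.

## Appendix

*Proof of Lemma 3.* For $m\in\mathbb Z^d$, put $a_m(\omega)=\hat g(\omega+2Rm)$ and $p_m=a_m^2/\sum_ja_j^2$. The projection formula for shift-invariant spaces (de Boor et al. 1994) reads

$$\widehat{P_nf}=\frac{a_0}{\sum_ja_j^2}\sum_me^{2\pi im\cdot t}a_m\hat f(\cdot+2Rm).\tag{16}$$

This proves (i).

Put $M_m(\omega)=\max(|\omega|,|\omega+2Rm|)$. Taking $f=g$ in (16) gives

$$\sqrt{v_n}\,\hat\psi_n=\sum_{m\ne0}(1-e^{2\pi im\cdot t})f_m,\qquad f_m=a_0p_m\le e^{-Q(M_m)}.$$

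Set $\gamma=0$ if $\tau<\infty$. For large $r$ and $0\le r'\le r$, Assumption 2 gives

$$Q(r)-Q(r')\ge cr^\gamma(r-r').\tag{17}$$

Put $\ell=R^{-\gamma}\log^2R$. By the parallelogram law, $M_m^2\ge|\omega+Rm|^2+R^2|m|^2$. For an integer $j\ge0$, the region $R+\ell+j<M_m\le R+\ell+j+1$ is non-empty for at most $C(R+j)^d$ values of $m$, and it has volume at most $C(R+j)^d$. On it, (17) gives $f_m\le e^{-Q(R)-c\log^2R-cj}$. Hence, for every fixed $p\ge0$,

$$\sum_{m\ne0}\big\|M_m^pf_m1_{\{M_m>R+\ell\}}\big\|=O(R^{-\infty})e^{-Q(R)}.\tag{18}$$

If instead $M_m\le R+\ell$ with $m\ne0$, then $m=-\nu$ for some $\nu\in\mathcal N$, and

$$|\omega-R\nu|^2\le2R\ell+\ell^2,\qquad|\omega\cdot\nu-R|\le\ell.$$

On a ball of radius $R^{-C}$ about $R\nu$, both $a_0$ and $a_{-\nu}$ are comparable to $e^{-Q(R)}$. The other $a_j^2$ have a negligible sum there, by (17). Thus $\|f_{-\nu}\|\ge R^{-C}e^{-Q(R)}$, after enlarging $C$. By symmetry, this norm does not depend on $\nu$. Part (ii) follows with

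$$\hat\psi_{n,\nu}=v_n^{-1/2}(1-e^{-2\pi i\nu\cdot t})\,f_{-\nu}\,1_{\{M_{-\nu}\le R+\ell\}}.$$

For (iii), note that each coset $\omega+2R\mathbb Z^d$ has a point of norm at most $\sqrt dR$. So (17) gives $\sum_jp_jQ'(|\omega+2Rj|)\le R^C$. It follows that $|\nabla f_m|\le M_m^Cf_m$. Together with (18) and the lower bound above, this gives $\|\nabla\hat\psi_n\|\le R^C$, which is the first claim.

Each of the two spectral regions in (iii) meets every coset at most once. By (16),

$$\|P_nf\|^2=(2\pi)^{-d}\int p_0|\hat f|^2,\qquad\|f-P_nf\|^2=(2\pi)^{-d}\int(1-p_0)|\hat f|^2.$$

In the first region, $|\omega+2Rm|^2-|\omega|^2\ge4R\delta|m|$. For $m\ne0$, we therefore have $|\omega+2Rm|\ge R$ and $|\omega+2Rm|-|\omega|\ge c\delta$. This difference exceeds $R|m|$ for large $|m|$. Hence $1-p_0=O(R^{-\infty})$ by (17).

In the second region, $|\omega|-|\omega-2R\nu|\ge\delta$. Hence $p_0\le a_0^2/a_{-\nu}^2=O(R^{-\infty})$. ∎

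*Proof of Lemma 6 for lattices.* Choose $\zeta$ with $\hat\zeta\in C_c^\infty$ and $\zeta(0)=1$. With $C$ as in Lemma 3(iii), put $\phi_{n,\nu}=\zeta(\cdot/R^{C+1})\psi_{n,\nu}$. Then $\|\psi_n-\sum_\nu\phi_{n,\nu}\|\to0$. The inner products in Condition 1(i) eventually vanish, because the spectra involved are disjoint.

The Cauchy–Schwarz inequality with weight $(1+|y|)^{d+1}$ bounds $\int\|\phi_{n,\nu}\kappa_y\|\,dy$ by a power of $R$. For some $\delta>0$ and all large $n$, the spectra of $\phi_{n,\nu}\kappa_y$ and $\chi_z$ lie in the first region of Lemma 3(iii). The spectrum of $\phi_{n,\nu}\bar\kappa_y$ lies in the second. This proves Condition 1(ii) and (iii). ∎

*Proof of Lemma 6 for product designs.* Condition 1 is invariant under a fixed dilation and under translations. We may therefore assume that $g\propto e^{-|\xi|^2/2}$ with $\|g\|=1$, that each $A_{n,l}$ has mean zero, and that the prediction site $x$ stays bounded.

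Then $P_n=P^{(1)}\cdots P^{(d)}$, where $P^{(l)}$ is the one-dimensional projection acting in the $l$th variable. Let $h_m$ be the orthonormal Hermite functions. They are eigenfunctions of $\mathcal H=-\partial^2+\xi^2$ with eigenvalues $2m+1$. We write $\mathcal H_l$ for this operator in the $l$th variable, and now put $R=\sqrt{2n+1}$.

*Step 1: comparison with Hermite functions.* We use a change of basis in the spirit of Fornberg et al. (2011). By the Hermite generating function, the range of $P^{(l)}$ is spanned by the functions $\sum_rz_i^rh_r/\sqrt{r!}$, where $\sqrt2z_i\in A_{n,l}$. We will use only that the $z_i$ and their sum are bounded.

Let $c_{rm}$ be the coefficient of $z^m$ in the remainder of $z^r$ modulo $\prod_i(z-z_i)$. Polynomial interpolation shows that the range has the basis

$$h_m+\sum_{r\ge n}\Gamma_{rm}h_r\quad(m<n),\qquad\Gamma_{rm}=\sqrt{m!/r!}\;c_{rm}.$$

Write $\prod_i(1-z_iu)=\sum a_ju^j$, and write its reciprocal as $\sum b_ju^j$. Polynomial division gives $c_{rm}=-\sum_{j\le r-n}b_ja_{r-m-j}$.

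On $|u|=4/\sqrt n$, the logarithm of the product is $O(|u|+n|u|^2)=O(1)$. Cauchy's estimate gives $|a_j|,|b_j|\le C(\sqrt n/4)^j$. Since $r!/m!\ge(n/e)^{r-m}$,

$$|\Gamma_{rm}|\le C(r-m)(\sqrt e/4)^{r-m}\le C2^{m-r}.$$

For $r\ge n$, the vector $h_r-\sum_{m<n}\Gamma_{rm}h_m$ is orthogonal to the range. Consequently,

$$\|(1-P^{(l)})h_m\|\le C2^{m-n}\quad(m<n),\qquad\|P^{(l)}h_r\|\le C2^{n-r}\quad(r\ge n).\tag{19}$$

For fixed $\delta>0$, this gives the operator norm bounds

$$\big\|(1-P^{(l)})1_{\{\mathcal H_l\le R^2-\delta R\}}\big\|+\big\|P^{(l)}1_{\{\mathcal H_l\ge R^2+\delta R\}}\big\|=O(R^{-\infty}).\tag{20}$$

*Step 2: the shape of the residual.* Put $g^{(l)}=h_0(\cdot-x_l)$, and write $(1-P^{(l)})g^{(l)}=\varepsilon_l\psi^{(l)}$ with $\varepsilon_l\ge0$ and $\|\psi^{(l)}\|=1$. We omit the terms with $\varepsilon_l=0$. By (19), $\varepsilon_l\to0$. Applying (19) to both $A_{n,l}$ and $A_{n,l}\cup\{x_l\}$ gives

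$$|\langle\psi^{(l)},h_m\rangle|\le C2^{-|m-n|}.$$

Expanding the tensor product, and using $\langle\psi^{(l)},g^{(l)}\rangle=\varepsilon_l$, we find $v_n\sim\sum_l\varepsilon_l^2$ and

$$\psi_n(\xi)=\sum_l\frac{\varepsilon_l}{\sqrt{v_n}}\,\psi^{(l)}(\xi_l)\prod_{j\ne l}g^{(j)}(\xi_j)+o(1)\quad\text{in }L^2.$$

Put $\Theta(s)=\int_0^s\sqrt{1-u^2}\,du$. The Plancherel–Rotach formula (Szegő 1975, Theorem 8.22.9) gives, for fixed $j$ and locally uniformly in $|s|<1$,

$$h_{n+j}(Rs)=\sqrt{\frac2{\pi R}}\,(1-s^2)^{-1/4}\left[\cos\left(R^2\Theta(s)+j\arcsin s-\frac{(n+j)\pi}2\right)+o(1)\right].$$

The corresponding limit of $Rh_{n+j}(Rs)^2$ is the arcsine density, which has total mass one. So we may truncate the Hermite expansions and insert smooth cut-offs, with an asymptotic $L^2$ error of at most $\epsilon$. This approximates $\psi_n$ by $\sum_\nu\phi_{n,\nu}$, where

$$\phi_{n,\nu_l}(\xi)=R^{-1/2}B_{n,l}(\xi_l/R,\xi')\,e^{iR^2\Theta(\xi_l/R)},\qquad\phi_{n,-\nu_l}=\overline{\phi_{n,\nu_l}}.$$

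Here $\xi'$ collects the other coordinates. The amplitudes $B_{n,l}$ and all their derivatives are bounded uniformly in $n$. They are supported in $\{|s|\le1-2\vartheta,\ |\xi'|\le C\}$ for some $\vartheta>0$.

For different axes, the inner products in Condition 1(i) are $O(1/R)$. For a common axis, they vanish in the limit by integration by parts in $\xi_l$. This proves (i).

*Step 3: low frequencies.* By conjugation, it suffices from now on to treat $\phi=\phi_{n,\nu_l}$. It is supported in the tube $\mathcal T=\{|\xi_l|\le(1-2\vartheta)R,\ |\xi'|\le C\}$. Put $\varpi_p(y)=(1+\operatorname{dist}(y,\mathcal T))^{-p}$. For every $p>d$,

$$\|\phi\kappa_y\|\le C_pR^{-1/2}\varpi_p(y),\qquad\int\varpi_p=O(R).$$

In (ii) and (iii), we may therefore restrict to $|y|_\infty,|z|_\infty\le(1-\vartheta)R$. We also use $\|(1-P_n)f\|\le\sum_j\|(1-P^{(j)})f\|$.

Since $(\mathcal H_j-z_j^2)\chi_z=((\mathcal H_j+2z_j\xi_j)\chi)_z$, we have $\|(\mathcal H_j-z_j^2)^p\chi_z\|=O(R^p)$ for every integer $p$. Also $R^2-R-z_j^2\ge cR^2$. The spectral theorem and (20) give $\|(1-P_n)\chi_z\|=O(R^{-\infty})$, which proves (iii).

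*Step 4: frequencies near the cut-off.* Let $f=\phi\kappa_y$. For $j\ne l$, we have $\|\mathcal H_jf\|\le CR^{-1/2}\varpi_p(y)$. So (20) gives $\|(1-P^{(j)})f\|\le CR^{-5/2}\varpi_p(y)$, whose integral tends to zero.

For $j=l$, we use a standard semiclassical propagation argument (see Zworski 2012). Put $\mathcal A=(\mathcal H_l-R^2)/R$. Direct differentiation gives, for Schwartz $u$,

$$\big|\mathcal A(\phi u)+2i\Theta'(\xi_l/R)\,\phi\,\partial_lu\big|\le CR^{-3/2}1_{\mathcal T}\left(|u|+|\partial_lu|+|\partial_l^2u|\right).$$

Put $c_y=2\Theta'(y_l/R)$, which lies in a fixed compact subset of $(0,\infty)$. Let $f^s=\phi\,\kappa_{y-c_ys\nu_l}$. On $\mathcal T$, we have $|2\Theta'(\xi_l/R)-c_y|\le C|\xi-y|/R$. Therefore

$$\|\partial_sf^s-i\mathcal Af^s\|\le C_pR^{-3/2}(1+|s|)^{C_p}\varpi_p(y).$$

Duhamel's formula gives a bound of the same form for $\|e^{is\mathcal A}f-f^s\|$.

Choose $\zeta\in C_c^\infty(-\infty,0)$ such that $\zeta(c_yk_l)=1$ for all relevant $y$ and all $k\in\operatorname{supp}\hat\kappa$. Then $(2\pi)^{-1}\int\hat\zeta(s)f^s\,ds=f$, and so

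$$\|f-\zeta(\mathcal A)f\|\le CR^{-3/2}\varpi_p(y).$$

The integral of this over $y$ is $O(R^{-1/2})$. By (20), $(1-P^{(l)})\zeta(\mathcal A)=O(R^{-\infty})$. This proves the first half of (ii).

For $\bar\kappa$, repeat the argument with $\zeta\in C_c^\infty(0,\infty)$. Then use $\|P_nf\|\le\|P^{(l)}f\|$ and the second bound in (20). ∎

*Proof of Lemma 8.* Denote the integral by $\Xi$, and condition on $\mathcal F^\sigma$. The variable $\Xi$ is odd in $W$, so its conditional mean is zero. It is an absolutely convergent integral, in the Malliavin–Sobolev norm, of Gaussian variables multiplied by bounded Lipschitz functionals of Wiener integrals. The Gaussian Poincaré inequality (see Houdré & Pérez-Abreu 1995) therefore gives

$$\mathbb E|\Xi|^2\le\mathbb E\|\mathcal D\Xi\|^2,$$

where $\mathcal D$ is the Malliavin derivative with respect to $W$. By the product rule and $N=\kappa*N$, we have $\mathcal D\Xi=E_1+E_2$, where

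$$E_1=\sigma\phi\,(N[\tilde w]-N[w]),\qquad E_2=\frac{2\sigma}J\int K(z)\Phi'(\tilde w(z))\operatorname{Re}\sum_j\overline{X(\chi_z^j)}\,\chi_z^j\,dz,$$

$$K(z)=\int\Pi'\big((\beta*\Phi(\tilde w))(y)\big)\,\beta(y-z)\,X(\phi\kappa_y)\,dy.$$

For $b\in L^1$, put $\gamma_j(b)=\int wb\,e_{j\nu_1}$. The Riemann–Lebesgue lemma and dominated convergence give

$$\mathbb E|\gamma_j(b)|^2\to0\quad\text{as }|j|\to\infty.\tag{21}$$

*The term $E_1$.* The fields $w$ and $\tilde w$ are jointly stationary, so

$$\mathbb E\|E_1\|^2=\|\phi\|^2\,\mathbb E\left[w(0)\,|N[\tilde w](0)-N[w](0)|^2\right].$$

The difference of correctors is bounded, and it is at most $C|\beta|*|\Phi(\tilde w)-\Phi(w)|$. The last expectation is therefore small whenever $\tilde w(0)-w(0)$ is small in probability.

The conditional mean of $\tilde w(0)$ is $\int w\chi^2$. This is close to $w(0)$ once $\chi$ is rescaled to concentrate near zero. Fix such a $\chi$. The conditional variance of $\tilde w(0)$ is

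$$J^{-2}\sum_{j,j'}\left(|\gamma_{j-j'}(\chi^2)|^2+|\gamma_{j+j'}(\chi^2)|^2\right),$$

whose expectation tends to zero by (21). Hence $\mathbb E\|E_1\|^2\le\delta^2\|\phi\|^2/4$ for all large $J$.

*The term $E_2$.* Let $J\Lambda(z)$ be the Frobenius norm of the $J\times J$ matrix with entries

$$\int w(z+\xi)\,|\chi(\xi)|\,e^{i(j-j')\xi_1}\,d\xi.$$

The field $\Lambda$ is stationary, and $\mathbb E\Lambda(0)^2\to0$ as $J\to\infty$ by (21). Apply the Cauchy–Schwarz inequality in $z$ with weight $|\chi(\xi-z)|$, and then integrate over $\xi$. This gives

$$\|E_2\|^2\le4\|\chi\|_{L^1}\int|K(z)|^2\,\Phi'(\tilde w(z))^2\,\tilde w(z)\,\Lambda(z)\,dz.$$

The function $u\Phi'(u)^2$ is bounded, and $|K(z)|^2\le C\int|\beta(y-z)|\,|X(\phi\kappa_y)|^2dy$, with $C$ independent of $J$. By (2),

$$\mathbb E\|E_2\|^2\le C\big(\mathbb E\Lambda(0)^2\big)^{1/2}\int\|\phi\kappa_y\|^2dy=C\big(\mathbb E\Lambda(0)^2\big)^{1/2}\|\kappa\|^2\|\phi\|^2.$$

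This is at most $\delta^2\|\phi\|^2/4$ for all large $J$. Adding the two bounds proves the lemma. ∎
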